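# When can a linear model outperform a dictionary-based model of the same complexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with $n$ units from a dictionary are often compared with the best $n$-dimensional linear approximator on the unit ball of the variational norm of the dictionary. Known comparisons give conditions under which networks win. We ask whether they can lose. In a Hilbert space they cannot: unless both errors vanish, networks are strictly better for every bounded dictionary and every $n$. We determine the least possible margin up to an absolute constant. This property characterizes inner-product spaces. In every infinite-dimensional normed space, we identify the largest advantage of linear approximation with a geometric constant that is independent of $n$ and at most 2. For a fixed function in $\mathcal L^p$, the largest asymptotic advantage is exactly Franchetti's constant, and a compact dictionary attains it.

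**Keywords:** Variable-basis approximation; Kolmogorov width; Variational norm; Worst-case errors; Inner-product spaces

## 1. Introduction

A linear model of complexity $n$ approximates all functions of a class from one $n$-dimensional subspace. A one-hidden-layer network of the same complexity may use different units for different functions, but it must take them from a prescribed dictionary. Each model thus has a freedom that the other lacks.

Barron (1993) and Kůrková and Sanguineti (2002) compared the two models through their worst-case errors. Gnecco, Kůrková, and Sanguineti (2011) studied the difference $\Delta_n$ between the error of the best subspace (the Kolmogorov width) and the error of networks, on the unit ball of the variational norm of the dictionary. They bounded the width from below by orthogonality and by singular numbers. They bounded the network error from above by the estimates of Pisier (1981), Jones (1992), Barron (1993), and Makovoz (1996). This gave $\Delta_n>0$ for special dictionaries and for $n$ in certain intervals. They also showed that their spectral lower bound never exceeds the basic upper bound of order $n^{-1/2}$.

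Later results concern rates, lose a factor, or give the network additional units. Siegel and Xu (2024) found the orders of both errors for Heaviside units and powers of the ReLU, with bounded output weights. A fixed subspace spanned by $n$ units can be chosen within a factor $n+1$ of the width, and this order is necessary (Binev et al., 2011; Wojtaszczyk, 2015). Proportionally more units reduce the factor to a constant (Neumayer & Ullrich, 2026).

The closest bounds come from kernel quadrature. Write $\delta_n$ for the network error and $d_n$ for the width. In Hilbert spaces, the results of Hayakawa, Oberhauser, and Lyons (2022) imply $\delta_{n+1}\le 2d_n$. Those of Belhadji, Bardenet, and Chainais (2020) imply $\delta_n^2\le 2d_k^2/(n-k)$ for $1\le k<n$. None of these inequalities decides the sign of $\Delta_n$.

In this paper we ask whether $\Delta_n$ *can be negative*, and by how much. The answer is governed by the ambient norm. In an inner-product space, a dictionary whose elements have norms at most $s$ satisfies

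$$\delta_n\le d_n\left(1+\frac{n^2d_n^2}{4s^2}\right)^{-1/4}.$$

In every other normed space of dimension at least $n+2$, some dictionary with at most $n+2$ elements has $\delta_n>d_n$. We give a geometric formula for the supremum of $\delta_n/d_n$ in all infinite-dimensional spaces. In $\mathcal L^p$, we compute the corresponding asymptotic constant for individual functions.

Section 2 introduces the notation and three geometric constants. Sections 3 and 4 bound the network error from above and from below in terms of the width. Section 5 combines these bounds. Section 6 gives examples showing sharpness, and Section 7 is a short discussion.

## 2. Worst-case errors and geometric constants

Let $(\mathcal X,\|\cdot\|)$ be a nonzero real normed linear space and $n$ a positive integer. A *dictionary* is a nonempty bounded set $G\subset\mathcal X$. We put $s_G:=\sup_{g\in G}\|g\|$ and write $\|f-A\|$ for the distance from $f$ to a set $A$. The set of linear combinations of at most $n$ elements of $G$ is $\mathrm{span}_nG$.

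The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of $B_G:=\mathrm{cl\,conv}(G\cup-G)$. The two worst-case errors on $B_G$ are

$$\delta_n(G):=\sup_{f\in B_G}\|f-\mathrm{span}_nG\|,\qquad d_n(G):=\inf_{\dim V\le n}\ \sup_{f\in B_G}\|f-V\|,$$

where $V$ ranges over subspaces of $\mathcal X$. In the second formula, $B_G$ may be replaced by $G$. The map $f\mapsto\|f-\mathrm{span}_nG\|$ is positively homogeneous and continuous, so the closure may be omitted in the first.

Both errors vanish if $\dim\mathrm{span}\,G\le n$. Otherwise $d_n(G)>0$, because small perturbations preserve the linear independence of $n+1$ vectors.

Gnecco et al. (2011) proposed two criteria for the superiority of networks. On $B_G$, they ask that for all large $n$

$$\Delta_n(B_G):=d_n(G)-\delta_n(G)>0,\tag{1}$$

or that each $f\in B_G$ satisfy, from some $n$ depending on $f$ onwards,

$$\|f-\mathrm{span}_nG\|<d_n(G).\tag{2}$$

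All random variables below are defined on finite probability spaces whose points have positive probability. We call a random vector $\xi$ in $\mathcal X$ *balanced* if $\|\xi\|=1$ always and $E\xi=0$. Define

$$\gamma(\mathcal X):=\sup\left\{\frac1{E\|\xi+u\|}\ \Big|\ \xi\text{ balanced},\ u\in\mathcal X\right\}.$$

Since $E\|\xi+u\|\ge\max\{\|u\|,1-\|u\|\}$, we have $1\le\gamma(\mathcal X)\le2$.

The *convex hull deviation constant* $\zeta(\mathcal X)$ (Ivanov, 2015) is the supremum of $\|x-D\|$ over subsets $D$ of the unit ball and points $x\in\mathrm{conv}\,D$.

Finally, let $C_p$ be the norm of the operator $h\mapsto h-\int_0^1h$ on $\mathcal L^p([0,1])$. One has $C_1=C_\infty=2$, and Franchetti (1990) proved that for $1<p<\infty$

$$C_p=\max_{0\le\alpha\le1}\left(\alpha^{p-1}+(1-\alpha)^{p-1}\right)^{1/p}\left(\alpha^{\frac1{p-1}}+(1-\alpha)^{\frac1{p-1}}\right)^{1-1/p}$$

(see also Shargorodsky & Sharia, 2020). In particular, $C_p>1$ unless $p=2$.

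## 3. Upper bounds in terms of the width

We begin with inner-product spaces. Let $\sigma_k$ denote the $k$-th elementary symmetric polynomial, with $\sigma_0=1$. The next proposition is the finite case of the volume-sampling estimate of Belhadji et al. (2020, Section 4.1). We include a short proof.

**Proposition 1.** *Let $G$ be a dictionary in an inner-product space, and let $f=\sum_ia_ig_i$ be a convex combination of elements $g_i\in G\cup-G$ with all $a_i>0$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the positive eigenvalues of $\Sigma:=\sum_ia_i\,g_i\otimes g_i$, and put $\lambda':=(\lambda_2,\dots,\lambda_r)$. If $r>n$, then*

$$\|f-\mathrm{span}_nG\|^2\le\left(\frac1{\lambda_1}+\frac{\sigma_{n-1}(\lambda')}{\sigma_n(\lambda')}\right)^{-1}.$$

**Proof.** Let $(h_i)$ be any finite family with $\sum_ih_i\otimes h_i=\Sigma$, and let $\Gamma(S)$ be the Gram determinant of $(h_i)_{i\in S}$. By the Cauchy–Binet formula, $\sum_{|S|=k}\Gamma(S)=\sigma_k(\Sigma)$, where $\sigma_k$ is applied to the eigenvalues. Appending $f$ to the family gives

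$$\sum_{|S|=n}\Gamma(S)\,\|f-\mathrm{span}\{h_i\}_{i\in S}\|^2=\sigma_{n+1}(\Sigma+f\otimes f)-\sigma_{n+1}(\Sigma).$$

The right-hand side does not depend on the family. Compare the families $(\sqrt{a_i}\,g_i)$ and $(\sqrt{\lambda_k}\,\psi_k)$, where the $\psi_k$ are orthonormal eigenvectors. Since $f$ lies in their span,

$$\sigma_n(\lambda)\,\|f-\mathrm{span}_nG\|^2\le\sum_k\langle f,\psi_k\rangle^2\sigma_n(\lambda^{(k)}),$$

where superscripts indicate deleted entries.

The functions $i\mapsto\langle g_i,\psi_k\rangle/\sqrt{\lambda_k}$ are orthonormal for the weights $a_i$. Bessel's inequality for the constant function 1 gives $\sum_k\langle f,\psi_k\rangle^2/\lambda_k\le1$. Moreover, for $k>1$,

$$\lambda_1\sigma_n(\lambda^{(1)})-\lambda_k\sigma_n(\lambda^{(k)})=(\lambda_1-\lambda_k)\,\sigma_n(\lambda^{(1,k)})\ge0.$$

So the squared error is at most $\lambda_1\sigma_n(\lambda')/\sigma_n(\lambda)$. Finally, $\sigma_n(\lambda)=\sigma_n(\lambda')+\lambda_1\sigma_{n-1}(\lambda')$. □

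We estimate the ratio of symmetric polynomials in two ways. The first uses the small eigenvalues, as in Guruswami and Sinop (2012). The second uses the large ones and gives the correct dependence of the margin on $n$.

**Theorem 1.** *For every dictionary $G\ne\{0\}$ in an inner-product space and every $n$,*

$$\delta_n(G)\le d_n(G)\left(1+\frac{n^2d_n(G)^2}{4s_G^2}\right)^{-1/4}\le\min\left\{d_n(G),\sqrt{\frac{2s_G\,d_n(G)}n}\right\}.$$

**Proof.** The second inequality is immediate. For the first, scale so that $s_G=1$ and put $y:=d_n(G)^2\le1$. Let $f$ be a convex combination as in Proposition 1. We may assume $\|f-\mathrm{span}_nG\|>0$, so $r>n$.

We have $\sum_k\lambda_k\le1$. By Ky Fan's principle, $\sum_{k>n}\lambda_k\le\sum_ia_i\|g_i-V\|^2$ whenever $\dim V\le n$. Hence $\sum_{k>n}\lambda_k\le y$, which is the bound of Ismagilov (1968).

Put $A_k:=\sigma_k(\lambda_2,\dots,\lambda_n)$ and $B_k:=\sigma_k(\lambda_{n+1},\dots,\lambda_r)$. Let $c_j:=A_{n-j}B_j$ and $q_j:=A_{n-1-j}B_j$, with $q_n:=0$. Then

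$$\sigma_n(\lambda')=\sum_{j=1}^nc_j,\qquad\sigma_{n-1}(\lambda')=\sum_{j=0}^{n-1}q_j.$$

For $1\le j\le n$ we claim that

$$yq_{j-1}\ge jc_j,\qquad q_j\ge\frac{n(n-j)}j\,c_j.\tag{3}$$

The first inequality follows from $jB_j\le B_1B_{j-1}\le yB_{j-1}$.

For the second, Newton's inequalities say that the sequence $A_k/\binom{n-1}k$ is log-concave. Its successive ratios are therefore at most the mean of $\lambda_2,\dots,\lambda_n$, which is at most $1/n$. Thus $kA_k\le(n-k)A_{k-1}/n$ for $1\le k<n$. Take $k=n-j$. The case $j=n$ is trivial.

Now write

$$\sigma_{n-1}(\lambda')=q_0+\frac12\sum_{j=2}^nq_{j-1}+\frac12\sum_{j=1}^nq_j.$$

Proposition 1, the inequalities (3), and $\lambda_1\le1$ give $y/\|f-\mathrm{span}_nG\|^2\ge\min_jR_j$, where

$$R_1=1+y+\frac{yn(n-1)}2,\qquad R_j=\frac j2+y+\frac{yn(n-j)}{2j}\quad(2\le j\le n).$$

We have $R_1^2\ge1+y(n^2-n+2)$. For $j\ge2$, using $y\le1$,

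$$R_j^2\ge\frac{j^2}4+yj+\frac{yn(n-j)}2\ge1+y\left(j-1+\frac{n^2+(n-j)^2}4\right).$$

So $R_j^2\ge1+n^2y/4$ for all $j$, and the statement follows. □

In a general normed space, we consider networks that reproduce exactly the component of $f$ in a nearly optimal subspace. This use of Carathéodory's theorem is familiar from recombination (Hayakawa et al., 2022). Here we represent $f$ as an average of such networks, all at the same distance from $f$.

**Proposition 2.** *Let $f\in\mathrm{conv}(G\cup-G)$, $t>d_n(G)$, and $0<\rho<\|f-\mathrm{span}_nG\|$. Then there exist a balanced $\xi$, a vector $u\in\mathcal X$, and a random variable $M$ with $EM=1$ such that*

$$\|u+\rho\xi\|\le tM\qquad\text{and}\qquad\|f+\rho\xi\|_G\le M.$$

**Proof.** Write $f=\sum_{i=1}^ma_ig_i$ as a convex combination of elements of $G\cup-G$. Decompose $g_i=v_i+u_i$, where the $v_i$ lie in one subspace of dimension at most $n$ and $\|u_i\|\le t$. Put

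$$P:=\Big\{b\in[0,\infty)^m\ \Big|\ \sum_ib_iv_i=\sum_ia_iv_i\Big\},\qquad N(b):=\Big\|\sum_i(b_i-a_i)g_i\Big\|.$$

Every vertex of the polyhedron $P$ has at most $n$ nonzero entries, so $N>\rho$ at the vertices. Since $P$ contains no line, $a=\sum_k\pi_kb^k+w$, where the sum is a convex combination of vertices with all $\pi_k>0$, and $w$ is in the recession cone of $P$.

As $s\to\infty$, the value $N(b^1+sw)$ is either constant or tends to infinity. For large $s$, move weight $1/s$ from $b^1$ to $b^1+sw$. After relabeling, $a=\sum_k\pi_kb^k$ is a convex combination of points of $P$ with $N(b^k)>\rho$.

Let $b$ take the value $a+\rho(b^k-a)/N(b^k)$ with probability proportional to $\pi_kN(b^k)$. Then $b\in P$, $N(b)=\rho$, and $Eb=a$. Define

$$\rho\xi:=\sum_i(b_i-a_i)g_i=\sum_i(b_i-a_i)u_i,\qquad u:=\sum_ia_iu_i,\qquad M:=\sum_ib_i.$$

The two bounds follow from $u+\rho\xi=\sum_ib_iu_i$ and $f+\rho\xi=\sum_ib_ig_i$. □

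**Theorem 2.** *Let $G$ be a dictionary in a normed space $\mathcal X$.*

*(i) For every $n$, $\delta_n(G)\le\gamma(\mathcal X)\,d_n(G)\le2d_n(G)$.*

*(ii) If $\dim\mathrm{span}\,G=\infty$, then for every $f\in B_G$,*

$$\limsup_{n\to\infty}\frac{\|f-\mathrm{span}_nG\|}{d_n(G)}\le\zeta(\mathcal X).$$

**Proof.** (i) In Proposition 2 we have $\rho/\gamma(\mathcal X)\le E\|u+\rho\xi\|\le t$. Let $\rho$ and $t$ tend to their limiting values.

(ii) The numerator tends to zero, so we may assume $d_n(G)\to0$. By homogeneity, we may also assume $\|f\|_G=1$. Fix $\eta\in(0,1/2)$. Separating $f/(1-\eta^2/2)$ from $B_G$ gives $\psi\in\mathcal X^*$ with $\psi\le1$ on $B_G$ and $\psi(f)>1-\eta^2/2$.

Let $n$ be so large that $4\|\psi\|d_n(G)\le\eta^2$. Take $t>d_n(G)$ and $0<\rho<\|f-\mathrm{span}_nG\|$; if there is no such $\rho$, the ratio is zero. By (i), $\rho\|\psi\|\le\eta^2/2$. Choose $f'\in\mathrm{conv}(G\cup-G)$ so close to $f$ that $\psi(f')>1-\eta^2/2$ and $\|f'-\mathrm{span}_nG\|>\rho$.

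Apply Proposition 2 to $f'$. Then $M\ge\psi(f'+\rho\xi)\ge1-\eta^2$. Markov's inequality for $M-1+\eta^2$ shows that the event $A:=\{M\le1+\eta\}$ has probability at least $1-\eta$. Since $\xi$ is balanced, $\|E(\xi\mid A)\|\le\eta/(1-\eta)$.

The values of $u+\rho\xi$ on $A$ have norm at most $(1+\eta)t$. The point $u+\rho E(\xi\mid A)$ lies in their convex hull, at distance at least $\rho(1-2\eta)/(1-\eta)$ from each of them. Hence

$$\rho\,\frac{1-2\eta}{1-\eta}\le\zeta(\mathcal X)(1+\eta)\,t.$$

Pass to the limit in $\rho$ and $t$, then let $n\to\infty$, and finally let $\eta\to0$. □

## 4. Lower bounds for variable-basis approximation

The dictionaries constructed in this section are small perturbations of sets lying in an $n$-dimensional subspace. The next proposition estimates their errors to first order.

**Proposition 3.** *Let $V\subset\mathcal X$ be an $n$-dimensional subspace and $\rho>0$. Consider finitely many triples $(v_i,u_i,a_i)\in V\times\mathcal X\times\mathbb R$ with $V\cap\mathrm{span}\{u_i\}=\{0\}$. Assume that every real solution $b$ of*

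$$\sum_ib_iv_i=\sum_ia_iv_i\tag{4}$$

*has at least $n$ nonzero entries, and that those with exactly $n$ satisfy $\|\sum_i(a_i-b_i)u_i-V\|>\rho$. Put $G_\varepsilon:=\{v_i+\varepsilon u_i\}$ and $f_\varepsilon:=\sum_ia_i(v_i+\varepsilon u_i)$. Then for all sufficiently small $\varepsilon>0$,*

$$\|f_\varepsilon-\mathrm{span}_nG_\varepsilon\|\ge\varepsilon\rho.$$

**Proof.** Otherwise there are $\varepsilon_k\to0$, one index set $S$ with $|S|\le n$, and vectors $b^k$ supported on $S$ such that

$$\Big\|\sum_i(a_i-b_i^k)(v_i+\varepsilon_ku_i)\Big\|<\varepsilon_k\rho.\tag{5}$$

The projection of the finite-dimensional space $V\oplus\mathrm{span}\{u_i\}$ onto $V$ is bounded. Hence $\sum_ib_i^kv_i\to\sum_ia_iv_i$, and so (4) has a solution supported on $S$. By the first assumption, $|S|=n$ and $(v_i)_{i\in S}$ is linearly independent.

Thus $b^k$ converges to a solution $b$ with exactly $n$ nonzero entries. Dividing (5) by $\varepsilon_k$ and passing to the limit gives $\|\sum_i(a_i-b_i)u_i-V\|\le\rho$, a contradiction. □

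The first application turns a balanced vector in a quotient space into a dictionary.

**Theorem 3.** *Let $V\subset\mathcal X$ be an $n$-dimensional subspace, $\xi$ a balanced vector in $\mathcal X/V$ with $K$ values, and $u\in\mathcal X/V$. For every positive $c<1/E\|\xi+u\|$ there is a dictionary $G\subset\mathcal X$ with at most $n+K-1$ elements such that $\delta_n(G)>c\,d_n(G)>0$.*

**Proof.** Let $\xi$ take the values $\xi_j$ with probabilities $\pi_j$. Choose representatives $z_j$ of $\xi_j+u$ in an algebraic complement of $V$, and a basis $w_1,\dots,w_n$ of $V$. For $\eta\in(0,1)$, put $r_j:=\|z_j-V\|+\eta$. Consider the triples

$$(w_1/r_j,\ z_j/r_j,\ \pi_jr_j)\quad(1\le j\le K),\qquad(w_l,\ 0,\ \eta)\quad(2\le l\le n).$$

Equation (4) says that $\sum_{j\le K}b_j/r_j=1$ and that the last $n-1$ entries equal $\eta$. So every solution has at least $n$ nonzero entries.

If it has exactly $n$, then $b_j=r_j$ for one $j\le K$, and the other entries among the first $K$ vanish. In that case $\sum_i(a_i-b_i)u_i=\sum_i\pi_iz_i-z_j$. The class of this vector in $\mathcal X/V$ is $-\xi_j$, which has norm one.

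By Proposition 3, for small $\varepsilon$,

$$\|f_\varepsilon-\mathrm{span}_nG_\varepsilon\|\ge(1-\eta)\varepsilon.$$

In particular $\dim\mathrm{span}\,G_\varepsilon>n$, so $d_n(G_\varepsilon)>0$. By construction, $d_n(G_\varepsilon)\le\varepsilon$ and $\|f_\varepsilon\|_{G_\varepsilon}\le E\|\xi+u\|+n\eta$. Normalize $f_\varepsilon$ and take $\eta$ small. □

The second application produces one function on which networks lose for infinitely many $n$ when $p\neq2$.

**Theorem 4.** *For $1\le p\le\infty$ there exist a compact dictionary $G\subset\ell_p$ with $\dim\mathrm{span}\,G=\infty$ and $f\in B_G$ such that*

$$\limsup_{n\to\infty}\frac{\|f-\mathrm{span}_nG\|}{d_n(G)}\ge C_p.$$

**Proof.** *The refinement step.* Let $g_1,\dots,g_m$ be supported on the first $N$ coordinates, let $a_i>0$ have sum one, and let $0<\eta\le1/8$.

Approximate a nearly extremal function for $C_p$ by a step function; for $p=\infty$, use the values $(1,-1,\dots,-1)$. This gives an even $K$ and a unit vector in $\ell_p^K$ whose cyclic shifts $z_1,\dots,z_K$ satisfy

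$$\|z_j-\bar z\|>C_p-\eta,\qquad\text{where }\bar z:=\frac1K\sum_jz_j.$$

Fix $0<\tau<\eta/(2Km)$ and put $t_{ij}:=1/K+(-1)^ji\tau$ for $i\le m$, $j\le K$. These numbers are positive and within $\eta/(2K)$ of $1/K$. Each row has sum one, and the entries of each column are distinct.

Choose a linear map $T:\mathbb R^{mK}\to\ell_p^{mK}$ with

$$\ker T=\Big\{(a_i\beta_j)_{i,j}\ \Big|\ \sum_j\beta_j=0\Big\},$$

scaled so that $\|Te_{ij}\|\le\eta$ for all standard basis vectors $e_{ij}$. Using three consecutive blocks of coordinates, define

$$v_{ij}:=(g_i,Te_{ij},0),\qquad u_{ij}:=(0,0,z_j),\qquad a_{ij}:=a_it_{ij}.$$

The map $b\mapsto\sum b_{ij}g_i$ vanishes on $\ker T$. Hence $V:=\mathrm{span}\{v_{ij}\}$ has dimension $n:=mK-(K-1)$, and the solutions of (4) are

$$b_{ij}=a_i(t_{ij}-\beta_j),\qquad\sum_j\beta_j=0.$$

Each column of $b$ contains at most one zero. Not all columns contain a zero, since then all $\beta_j$ would be positive. So $b$ has at least $n$ nonzero entries.

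If it has exactly $n$, then every column except one, say $l$, contains a zero. Thus $|\beta_j-1/K|<\eta/(2K)$ for $j\ne l$. The blocks are disjoint, so

$$\Big\|\sum(a_{ij}-b_{ij})u_{ij}-V\Big\|=\Big\|\sum_{j\ne l}\beta_j(z_j-z_l)\Big\|\ge\|\bar z-z_l\|-\eta>C_p-2\eta.$$

Put $g_{ij}:=v_{ij}+\varepsilon u_{ij}$, $G':=\{g_{ij}\}$, and $f':=\sum a_{ij}g_{ij}$. By Proposition 3, we can choose $\varepsilon\in(0,\eta]$ such that

$$\|f'-\mathrm{span}_nG'\|\ge(C_p-2\eta)\varepsilon,\qquad d_n(G')\le\varepsilon.\tag{6}$$

Also $\|g_{ij}-g_i\|\le2\eta$. Truncation to the first $N$ coordinates maps $g_{ij}$ to $g_i$ and $f'$ to $\sum_ia_ig_i$.

*Iteration.* Start from a single coordinate vector and repeat this step, with $\eta_1:=1/8$ and $\eta_{k+1}:=\eta_k\varepsilon_k$. We obtain $G_k,f_k,n_k,\varepsilon_k$ satisfying (6). The number $m$ at least doubles in each step and $n\ge m$, so $n_k\to\infty$.

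Let $G$ be the set of limits of all chains of successive refinements. It is a continuous image of a product of finite sets, so it is compact. Its Hausdorff distance from $G_k$ is at most $\sum_{l>k}2\eta_l\le4\eta_k\varepsilon_k$. Since $\|f_k-f_{k-1}\|\le2\eta_k$, the sequence $f_k$ converges to some $f\in B_G$.

A suitable truncation is a linear contraction mapping $G$ onto $G_k$ and $f$ to $f_k$. Therefore

$$\|f-\mathrm{span}_{n_k}G\|\ge(C_p-2\eta_k)\varepsilon_k,\qquad d_{n_k}(G)\le(1+4\eta_k)\varepsilon_k.$$

The first bound also shows that $\mathrm{span}\,G$ is infinite-dimensional. □

## 5. Comparisons of the two models

We first quantify the advantage of networks in inner-product spaces.

**Corollary 1.** *For every dictionary $G\neq\{0\}$ in an inner-product space and every $n$,*

$$\Delta_n(B_G)\ge\frac1{20}\min\left\{d_n(G),\ \frac{n^2d_n(G)^3}{s_G^2}\right\}.$$

**Proof.** The function $x\mapsto1-(1+x/4)^{-1/4}$ is increasing and concave. It vanishes at 0 and exceeds $1/20$ at 1, so it is at least $\min\{1,x\}/20$. Apply Theorem 1. □

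Every positive lower bound on the width now gives a positive lower bound on $\Delta_n$. For example, let $G=\{\phi(\cdot,y)\mid y\in Y\}$ be bounded in $\mathcal L^2$, where $\phi$ is a square-integrable kernel and $Y$ carries a finite measure $\mu_Y$. Gnecco et al. (2011, Theorem 6) proved that $d_n(G)\ge s_{n+1}(T_\phi)/\sqrt{\mu_Y(Y)}$, where $s_{n+1}(T_\phi)$ is the $(n+1)$-th singular number of the integral operator. This quantity may be substituted for $d_n(G)$ in Corollary 1.

For the converse we need a characterization of inner products by an optimal-location property. Results of this type are known (Durier, 1994; Chelidze, 2001; Mendoza & Pakhrou, 2005), and we prove the version used here.

**Proposition 4.** *If the norm of a space is not induced by an inner product, then $E\|\xi+u\|<1$ for some vector $u$ and some balanced $\xi$ with at most three values.*

**Proof.** Suppose there is no such pair. Fix a two-dimensional subspace and let $F:=\frac12\|\cdot\|^2$ on it. For almost all $(x,y)$, the norm is differentiable at $x$, $y$, and $x+y$.

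Let $\xi$ take the normalized values of $x$, $y$, and $-(x+y)$, with probabilities proportional to the norms of these three vectors. It is balanced, so $u\mapsto E\|\xi+u\|$ is minimal at zero. Differentiating gives

$$\nabla F(x+y)=\nabla F(x)+\nabla F(y).$$

Since $\nabla F$ is odd, the locally Lipschitz function $F(x+y)+F(x-y)-2F(x)-2F(y)$ has zero gradient almost everywhere. So it vanishes identically. The parallelogram law thus holds in every plane, and the norm is induced by an inner product. □

**Theorem 5.** *Fix $n$, and let $\mathcal X$ be a normed space with $\dim\mathcal X\ge n+2$. The following are equivalent:*

*(a) the norm is induced by an inner product;*

*(b) $\Delta_n(B_G)>0$ for every dictionary with $\dim\mathrm{span}\,G>n$;*

*(c) $\Delta_n(B_G)\ge0$ for every dictionary with at most $n+2$ elements.*

*Moreover, if $\mathcal X$ is infinite-dimensional, then*

$$\sup_{G:\ d_n(G)>0}\frac{\delta_n(G)}{d_n(G)}=\gamma(\mathcal X).\tag{7}$$

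**Proof.** Corollary 1 shows that (a) implies (b). Condition (b) implies (c), because both errors vanish when $\dim\mathrm{span}\,G\le n$.

Suppose that (a) fails. Then $\mathcal X^*$ is not a Hilbert space, so two functionals violate the parallelogram law. Choose an $n$-dimensional subspace $V$ in the intersection of their kernels. The dual of $\mathcal X/V$ is isometric to the annihilator of $V$, which contains both functionals. Hence $\mathcal X/V$ is not an inner-product space. Proposition 4 and Theorem 3 with $c=1$ show that (c) fails.

Theorem 2(i) gives the upper bound in (7). For the lower bound, let $\xi$ be balanced in $\mathcal X$ and let $u\in\mathcal X$. Choose a norming functional for each value of $\xi$, and an $n$-dimensional subspace $V$ annihilated by all of them. The image of $\xi$ in $\mathcal X/V$ is balanced, and passing to the quotient does not increase $E\|\xi+u\|$. Apply Theorem 3. □

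The restriction on the dimension is necessary. If $\dim\mathcal X=n+1$, the vectors $u_i$ in the proof of Proposition 2 can be chosen on one line. Then $\Delta_n(B_G)\ge0$ for every norm.

We finish with the Lebesgue spaces.

**Theorem 6.** *Let $1\le p\le\infty$, and let $\mathcal X=\mathcal L^p_\mu(\Omega)$ be infinite-dimensional, with $\mu$ $\sigma$-finite.*

*(i) Over all dictionaries with infinite-dimensional span and all $f\in B_G$,*

$$\max_{G,f}\ \limsup_{n\to\infty}\frac{\|f-\mathrm{span}_nG\|}{d_n(G)}=C_p.$$

*The maximum is attained by a compact dictionary. For $p\ne2$, this dictionary fails both criteria (1) and (2).*

*(ii) $C_p\le\gamma(\mathcal X)\le2^{|1-2/p|}$. In particular, the supremum (7) equals 2 for $p=1$ and $p=\infty$.*

**Proof.** (i) Let $p<\infty$, and let $Z$ take finitely many values in the unit ball. Apply the definition of $C_p$ at each point of $\Omega$ and integrate. This gives

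$$E\|Z-EZ\|^p\le C_p^p\,E\|Z\|^p\le C_p^p.$$

Hence $\zeta(\mathcal X)\le C_p$, an inequality that is trivial for $p=\infty$. Theorem 2(ii) gives the upper bound.

Disjointly supported functions yield an isometric copy of $\ell_p$ in $\mathcal X$. Enlarging the ambient space preserves network errors and does not increase widths, so Theorem 4 gives equality.

(ii) The lower bound follows from (i) and Theorem 2(i). For the upper bound we may assume $1<p<\infty$. Put $\kappa:=2^{|1-2/p|}$. Stern (2015) proved that every bounded projection $P\ne0,I$ on an $\mathcal L^p$-space satisfies $\|I-P\|\le\kappa\|P\|$.

Let $\xi$ be balanced, $Z:=\xi+u$, and $r:=\|Z\|$. If $r$ takes the value zero, then $Er\ge\|u\|=1$. Otherwise, give scalar random variables $h$ the weighted norm $(E\,r^{1-p}|h|^p)^{1/p}$. By Hölder's inequality, the projection $Ph:=Eh$ satisfies $\|P\|^p\le(Er^{1-p})(Er)^{p-1}$.

Apply Stern's inequality to $h=Z(x)$ and integrate over $x\in\Omega$. Since $\|Z-EZ\|=1$, we get

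$$Er^{1-p}\le\kappa^p\,(Er^{1-p})(Er)^{p-1}\,Er.$$

Thus $Er\ge1/\kappa$. □

## 6. Examples

The first two examples show that Theorem 1 and Corollary 1 are sharp up to absolute constants, for every $n$ and every value $t\in(0,1]$ of $d_n(G)/s_G$.

### 6.1. Example 1

In $\ell_2$, let $G:=\{e_1,\dots,e_n\}\cup\{te_i\mid i>n\}$. Then $s_G=1$. Also $d_n(G)=t$, since the projections of $e_i$ onto any finite-dimensional subspace tend to zero.

For $j:=\lceil nt\rceil$, the vector $(n+j/t)^{-1}\sum_{i\le n+j}e_i$ belongs to $B_G$. Therefore

$$\delta_n(G)\ge\frac{\sqrt j}{n+j/t}\ge\frac13\min\left\{t,\sqrt{\frac{2t}n}\right\}.$$

The last step uses $j=1$ when $nt\le1$, and $nt\le j\le2nt$ otherwise. So Theorem 1 is sharp within a factor 3.

### 6.2. Example 2

Let $t^2\le1/(n+1)$. Let $v_1,\dots,v_{n+1}$ be unit vectors forming a regular simplex centered at zero, and let $e$ be a unit vector orthogonal to them. Put

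$$G:=\{\sqrt{1-t^2}\,v_i+te\mid1\le i\le n+1\}.$$

Then $s_G=1$ and $d_n(G)\le t$. With equal weights, the operator $\Sigma$ has the eigenvalue $(1-t^2)/n$ with multiplicity $n$, and its last eigenvalue is $t^2$. By Ismagilov's bound, $d_n(G)=t$.

The mean of $G$ is $te$. By symmetry, its projection onto the span of all elements but the $i$-th is a multiple of $te-\sqrt{1-t^2}\,v_i/n$. Hence

$$\delta_n(G)\ge t\left(1+\frac{n^2t^2}{1-t^2}\right)^{-1/2},\qquad\text{and so}\qquad\Delta_n(B_G)\le n^2t^3.$$

If $t^2>1/(n+1)$, then $n^2t^2>1/2$, and Example 1 has $\Delta_n(B_G)\le t\le2n^2t^3$. In both cases $\Delta_n(B_G)\le2\min\{t,n^2t^3\}$, which matches Corollary 1.

### 6.3. Example 3

In $\ell_1$, let $G:=\{e_0+e_i\mid i\ge1\}$. The line through $e_0$ shows that $d_n(G)\le1$.

Let $a_i=1/m$ for $1\le i\le m$ and $a_i=0$ for $i>m$. If $b$ has at most $n$ nonzero entries, then

$$\Big\|\sum_i(a_i-b_i)(e_0+e_i)\Big\|\ge2\sum_i(a_i-b_i)_+\ge2\left(1-\frac nm\right).$$

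Let $m\to\infty$ and use Theorem 2(i). We get $d_n(G)=1$ and $\delta_n(G)=2$ for every $n$. Here a single fixed basis function has half the worst-case error of networks of any fixed size.

## 7. Discussion

In Hilbert spaces, networks are strictly better than every linear model of the same complexity on variational balls, unless both are exact. No orthogonality, smoothness, or spectral assumption is needed. The guaranteed advantage is governed by $nd_n(G)/s_G$, and $\delta_n(G)/d_n(G)\to0$ whenever this quantity tends to infinity.

In every other normed space of dimension at least $n+2$, linear approximation can win, though never by more than a factor 2. These statements concern best approximations with unrestricted output weights, and they do not address the cost of finding them.

For $1<p<\infty$ with $p\ne2$, Theorem 6 gives the exact constant for criterion (2). For a fixed $n$, the exact constant is $\gamma(\mathcal L^p)$, which we have only bounded. We do not know whether it also equals $C_p$.
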